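# Optimal Feature Dimension of α-Potential Functions in Random Linear–Quadratic Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate an α-potential function can be when it is built from quadratics and $d$ further features chosen before the game is known. We answer this for $N$-player linear–quadratic network games whose link asymmetries are independent draws from a fixed bounded symmetric law. For $N^4\le d\le e^{\sqrt N}$, the best possible features have error
$$\Theta\big(\max\{N/\log d,\ N^{4/5}/(\log d)^{2/5}\}\big)$$
with high probability. For asymmetries $\pm1$ and $\log N\ll\log d\ll N^{1/3}$, the error is $(\pi+o(1))N/\log d$.

The lower bounds extend to every weighted network whose asymmetries have independent uniform signs. In the random model we also show that polynomials of even degree $q=o(N^{1/3})$ improve on the standard analytical potential by the factor $(1+o(1))(q-1)$, and that one explicit game-dependent feature achieves error $O(N^{3/5})$.

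## I. Introduction

In a potential game, one function records what every player gains by deviating [1]. An α-potential records these gains up to an error α, which then enters the guarantees for equilibria and learning dynamics [2], [3]. It is therefore useful to know how small α can be made with a representation of a given size.

For linear–quadratic network games, Rokade et al. [4] give a quadratic potential whose error is the largest total asymmetry at one player. Related constructions exist for differential games [3], [5]. Chen and Maheshwari [6] instead minimize the error over linear combinations of $d$ prescribed features. Their method searches over tuples of $d+1$ deviations, so its size is governed by $d$. On a random 50-player network, they improve on [4] by 5.16% using quadratic features. They note that richer classes, such as higher-degree polynomials or fixed neural representations, fit the same framework.

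This raises the question of what richer features can achieve. Standard dimension lower bounds [7] concern the approximation of specified target functions. They do not directly apply here, since any function with nearly correct unilateral differences is acceptable. We optimize over all feature maps of a given dimension and obtain three results.

**(1)** For any network whose asymmetries have independent uniform signs, $d\ge2$ prescribed features improve on the best quadratic potential by a factor $O(\min\{\log d,(N\log^2d)^{1/5}\})$, at any fixed confidence level (Theorem 5).

**(2)** For i.i.d. bounded symmetric asymmetries, this factor is attained throughout $N^4\le d\le e^{\sqrt N}$ (Theorem 8). The rate therefore changes at $\log d\asymp N^{1/3}$. For asymmetries $\pm1$ and $\log N\ll\log d\ll N^{1/3}$, the optimal factor is $(2/\pi+o(1))\log d$.

**(3)** In the same model, we find the asymptotically exact error of polynomial potentials of degree $o(N^{1/3})$ (Theorem 9). Quadratics give no asymptotic improvement over [4], while quartics divide the error by three.

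Several of our tools come from other areas. The logarithmic lower bound adapts Pisier's argument for the Rademacher projection [8]. The matching construction is related to Bourgain's example [9] and its Chebyshev variant [10], and it uses random projection as in work on approximate rank [11]. The second lower bound is inspired by the composition of dual polynomials in approximate degree [12].

*Notation.* Logarithms are natural and $\mathrm i=\sqrt{-1}$. We write $\|A\|$ for the spectral norm, $\|A\|_\infty$ for the largest absolute row sum, and $\circ$ for the entrywise product. Scalar functions act on vectors entrywise. Let $\Omega=\{\pm1\}^N$. For a multilinear polynomial $r$, $\widehat r(T)$ is the coefficient of $\prod_{j\in T}a_j$. "With high probability" (w.h.p.) refers to $N\to\infty$. Constants $c,C>0$ may change between lines.

## II. Problem Formulation

Each of $N\ge2$ players chooses $a_i\in[-1,1]$ and receives
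$$u_i(a)=-\tfrac12a_i^2+\zeta_ia_i+\gamma a_i\sum_jV_{ij}a_j,\qquad V_{ii}=0.$$
Write $\gamma V=B+A$, with $B$ symmetric and $A\neq0$ skew-symmetric. The entries of $A$ are the *asymmetries*. Put $A_{ij}=\sigma_{ij}|A_{ij}|$, where $\sigma_{ij}=-\sigma_{ji}\in\{\pm1\}$ for $i\ne j$ and $\sigma_{ii}=0$.

The smallest α for which $\phi$ is an α-potential is
$$\mathcal E(\phi):=\sup_{i,a,a_i'}\big|(\phi-u_i)(a_i',a_{-i})-(\phi-u_i)(a)\big|.$$
The analytical potential of [4] and its error are
$$\phi_0(a)=\sum_i\big(-\tfrac12a_i^2+\zeta_ia_i\big)+\tfrac12a^\top Ba,\qquad \mathcal E(\phi_0)=2\|A\|_\infty .$$

**Definition 1 (Error of a potential class).** For a Lipschitz feature map $\psi:[-1,1]^N\to\mathbb R^d$, let
$$p_\psi:=\min\big\{\mathcal E(Q+\langle\theta,\psi\rangle):\ \theta\in\mathbb R^d,\ Q\text{ a polynomial of degree}\le2\big\}.$$
Let $p_q$ be the minimum of $\mathcal E$ over polynomials of degree at most $q$.

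Both minima are attained, being seminorm distances to finite-dimensional spaces. For $q\ge2$, both depend on the game only through $A$.

**Definition 2 (Random network model).** The entries $A_{ij}$, $i<j$, are independent copies of a symmetric random variable $X\in[-1,1]$ whose law does not depend on $N$. Set $\mu_1=\mathbb E|X|>0$ and $\mu_2=(\mathbb EX^2)^{1/2}$.

In this model, w.h.p. all absolute row sums are $(1+o(1))\mu_1N$ and all Euclidean row norms are $(1+o(1))\mu_2\sqrt N$, by Hoeffding's inequality. Moreover, w.h.p. $\|A\|\le C_0\sqrt N$ for an absolute constant $C_0$ [13, Theorem 4.4.5, applied to the upper triangle].

**Remark 3 (Prescribed features).** A prescribed map $\psi$ may depend on $N$ and on the law of $A$, but not on its realization. The coefficients may depend on the whole game. Since quadratics are free and $\theta$ is unconstrained, our lower bounds apply to the optimal value $p^\star$ of [6] for every parameter set.

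## III. Residual Reformulation

We first express the error through a vector field with constant curl. Define the largest average weighted degree
$$\rho:=\max_{\emptyset\ne S\subseteq[N]}\frac1{|S|}\sum_{i,j\in S}|A_{ij}|.$$

**Proposition 4 (Residuals and the quadratic optimum).** *Given $\phi$, let $f$ be the multilinear polynomial that agrees with $\phi-\phi_0$ on $\Omega$, and let $r(a)=Aa-\nabla f(a)$.*

*(i) Each $r_i$ is multilinear and independent of $a_i$, and*
$$\partial_jr_i-\partial_ir_j=2A_{ij},\tag{1}$$
$$2\max_{i,a}|r_i(a)|=\mathcal E(\phi_0+f)\le\mathcal E(\phi).$$
*The error of $\phi_0+f$ is attained at a deviation between points of $\Omega$.*

*(ii) $p_2=2\rho$.*

The proof is in Appendix A. Part (ii) is an instance of the duality between dense subgraphs and fractional orientations [14]. Since $\rho$ lies between the mean and the largest absolute row sum, the random model satisfies, w.h.p.,
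$$p_2=(1+o(1))\,\mathcal E(\phi_0)=(2+o(1))\mu_1N.\tag{2}$$

## IV. Lower Bounds and Matching Constructions

We begin with a bound for all feature maps and then construct maps that attain it. Appendix C contains the full proofs.

### A. Lower Bound for Prescribed Features

**Theorem 5 (Universal lower bound).** *Fix the magnitudes $|A_{ij}|$, and let the signs $\sigma_{ij}$, $i<j$, be independent and uniform. Fix a feature map $\psi$ of dimension $d\ge1$ and $\delta\in(0,1)$, and put $\Lambda=\log(d/\delta)+7$. With probability at least $1-\delta$,*
$$p_\psi\ \ge\ p_2\,\max\Big\{\frac{\pi}{2\Lambda},\ \frac{c}{(N\Lambda^2)^{1/5}}\Big\},$$
*where $c>0$ is absolute.*

*Proof sketch.* Evaluate $r_i$ at $z(\sigma_{i1},\dots,\sigma_{iN})$ and average over players and signs. Identity (1) fixes the derivative at $z=0$, while the dimension limits the growth for complex $z$. This gives the first bound.

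For the second, we correlate the actions with many rows of $A$ at once. The residuals of those players must level off. By (1), the other residuals must compensate, and we bound how quickly they can do so. ∎

### B. Game-Dependent Potentials

Put $y=Aa$. When $\|A\|$ is small, few coordinates of $y$ can be large at once. The following potential corrects those coordinates and has little effect on the rest.

**Lemma 6 (First correction).** *Let $|A_{ij}|\le1$. Let $g$ be $C^1$, with $|g(t)|\le\lambda$ and $|1-g'(t)|\le bt^2$ for $|t|\le\|A\|_\infty$. Then $f_g(a)=-\sum_ia_ig(y_i)$ satisfies*
$$Aa-\nabla f_g=g(y)+A\big(a\circ(1-g'(y))\big)\tag{3}$$
*and $\mathcal E(\phi_0+f_g)\le2\lambda+2bN\|A\|^2$.*

The last term in (3) can be corrected in turn. For odd $J$, let $H_J(t)=\sin(J\arcsin(t/J))$. Up to sign, this is the Chebyshev polynomial $T_J(t/J)$.

**Lemma 7 (Second correction).** *Let $|A_{ij}|\le1$, $\|A\|\le C_0\sqrt N$ and $\lambda\ge N^{3/5}$. Let $J$ be the least odd integer with $J\ge C_0^2N^2/\lambda^3$. Put $z=A\big(a\circ(1-\cos(y/\lambda))\big)$ and*
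$$f(a)=\sum_ja_j\big[z_j-\lambda\sin(y_j/\lambda)-\lambda H_J(z_j/\lambda)\big].\tag{4}$$
*Then $\mathcal E(\phi_0+f)\le C\lambda$.*

### C. Optimal Prescribed Features

**Theorem 8 (Optimal error at dimension $d$).** *Consider the random network model with $N^4\le d\le e^{\sqrt N}$, and put*
$$W(N,d):=\max\Big\{\frac N{\log d},\ \frac{N^{4/5}}{(\log d)^{2/5}}\Big\}.$$
*There are $c,C>0$, depending only on the law of $X$, such that the following hold.*

*(i) Every sequence of prescribed $d$-dimensional maps has $p_\psi\ge cW(N,d)$ w.h.p. Some sequence of prescribed multilinear maps has $p_\psi\le CW(N,d)$ w.h.p.*

*(ii) If $\log d/\log N\to\infty$ and $\log d=o(N^{1/3})$, these bounds can be replaced by*
$$(\pi-o(1))\frac{\mu_1N}{\log d}\qquad\text{and}\qquad(\pi+o(1))\frac{\mu_2N}{\log d},$$
*respectively. They agree when $|X|$ is constant.*

*Proof sketch.* The lower bounds follow from Theorem 5. For the upper bounds, we approximate the potentials of Lemmas 6 and 7 by inner products between a vector depending on $A$ and a vector depending on $a$. A random projection reduces these vectors to $d$ coordinates. ∎

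### D. Polynomial Features

**Theorem 9 (Error at degree $q$).** *Let $q\ge2$, and let $n$ be the largest odd integer with $n\le q-1$. Every game of Section II satisfies $p_q\ge p_2/n$. In the random network model with $q=o(N^{1/3})$, w.h.p.*
$$p_q=(1+o(1))\,\mathcal E(\phi_0)/n.$$

*Proof sketch.* The lower bound follows from (1) and Bernstein's inequality. The upper bound is Lemma 6 with a Chebyshev polynomial. ∎

## V. Consequences for the Network Benchmark

The experiments in [6] draw the $V_{ij}$ independently and uniformly from $[1-\varepsilon,1+\varepsilon]$, with $\gamma=1$. For fixed $\varepsilon\in(0,1]$, this is the random network model with $\mu_1=\varepsilon/3$ and $\mu_2=\varepsilon/\sqrt6$. The two bounds in Theorem 8(ii) then differ by the factor $\sqrt{3/2}$. Our results give the following errors, w.h.p.

| Potential class | Error divided by $\mathcal E(\phi_0)$ |
|---|---|
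| All quadratics, or all cubics | $1-o(1)$ |
| All quartics | $1/3+o(1)$ |
| Best prescribed features, $d=N^4$ | $\Theta(1/\log N)$ |
| Best prescribed features, $d=\lfloor e^{N^{1/3}}\rfloor$ | $\Theta(N^{-1/3})$ |
| Best prescribed features, $d=\lfloor e^{\sqrt N}\rfloor$ | $\Theta(N^{-2/5})$ |
| $\phi_0$ plus the game-dependent feature (4), $\lambda=N^{3/5}$ | $O(N^{-2/5})$ |

Thus no optimizer over the quadratic class can retain a fixed percentage improvement as $N$ grows. With any prescribed features, an improvement by a factor $K$ requires $d$ to be exponential in $K$. Features built from the realized network avoid this cost.

## VI. Conclusion

For random linear–quadratic network games, we determined the order of the best α-potential error achievable with $d$ prescribed features when $N^4\le d\le e^{\sqrt N}$. The rate changes at $\log d\asymp N^{1/3}$. We have not determined the optimal rate outside this range of $d$, nor the exact constant in Theorem 8(ii) when $|X|$ is not constant.

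## References

[1] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, 1996.

[2] O. Candogan, A. Ozdaglar, and P. A. Parrilo, "Dynamics in near-potential games," *Games Econ. Behav.*, 2013.

[3] X. Guo, X. Li, and Y. Zhang, "An α-potential game framework for N-player dynamic games," arXiv:2403.16962.

[4] K. Rokade, A. Jain, F. Parise, V. Krishnamurthy, and E. Tardos, "Asymmetric network games: α-potential function and learning," arXiv:2508.06619.

[5] P. Plank and Y. Zhang, "Learning distributed equilibria in linear-quadratic stochastic differential games: An α-potential approach," arXiv:2602.16555.

[6] Y. Chen and C. Maheshwari, "Distributed learning of α-potential functions in strategic multi-agent systems," arXiv:2610.05516.

[7] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, 1993.

[8] G. Pisier, "Sur les espaces de Banach K-convexes," *Séminaire d'Analyse Fonctionnelle*, 1979–80.

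[9] J. Bourgain, "On martingales transforms in finite dimensional lattices with an appendix on the K-convexity constant," *Math. Nachr.*, 1984.

[10] S. Iyer, A. Rao, V. Reis, T. Rothvoss, and A. Yehudayoff, "An elementary exposition of Pisier's inequality," arXiv:2009.10754.

[11] T. Lee and A. Shraibman, "An approximation algorithm for approximation rank," *CCC*, 2009.

[12] M. Bun, R. Kothari, and J. Thaler, "The polynomial method strikes back: Tight quantum query bounds via dual polynomials," *STOC*, 2018.

[13] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[14] M. Charikar, "Greedy approximation algorithms for finding dense components in a graph," *APPROX*, 2000.

[15] R. I. Arriaga and S. Vempala, "An algorithmic theory of learning: Robust concepts and random projection," *Machine Learning*, 2006.

## Appendix A. Proof of Proposition 4

For any $C^1$ function $f$, the error of $\phi_0+f$ at a deviation is the absolute value of the integral of $(Aa)_i-\partial_if$ from $a_i$ to $a_i'$. Hence
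$$\mathcal E(\phi_0+f)\le2\max_a\|Aa-\nabla f(a)\|_\infty.\tag{5}$$
If $f$ is multilinear, the integrand is independent of $a_i$ and has its largest modulus at a vertex. Equality in (5) is then attained between points of $\Omega$, where $\phi_0+f=\phi$. Identity (1) follows from the symmetry of second derivatives. This proves (i).

For (ii), identity (1) gives, for every $S$,
$$\sum_{i,j\in S}\sigma_{ij}\partial_jr_i=\sum_{i,j\in S}|A_{ij}|.\tag{6}$$
If $\phi$ is quadratic, then $r_i$ is affine and $\sum_j|\partial_jr_i|\le\max|r_i|$. Thus $p_2\ge2\rho$.

Conversely, give each edge $\{i,j\}$ the weight $2|A_{ij}|$. Any set of edges weighs at most $\rho$ times its number of endpoints. By max-flow min-cut, there are $t_{ij}\ge0$ with $t_{ij}+t_{ji}=1$ and $\sum_j2t_{ij}|A_{ij}|\le\rho$ for every $i$. The matrix $D_{ij}=(1-2t_{ij})A_{ij}$ is symmetric. The function $f=\frac12a^\top Da$ has residual $r_i=\sum_j2t_{ij}A_{ij}a_j$, so $p_2\le2\rho$. ∎

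## Appendix B. Auxiliary Results

We use Bernstein's inequality in the following form: a polynomial $P$ of degree at most $J$ satisfies $|P'(0)|\le(J/h)\max_{[-h,h]}|P|$.

**Lemma 10.** *Let $\mathcal B$ be an event of probability at least $\delta$. Suppose that on $\mathcal B$ the real random vector $(Y_T)$ has Euclidean norm at most $\alpha$ and lies in a fixed subspace of dimension at most $d$. If the complex random variables $\kappa_T$ are pairwise orthogonal, then*
$$\Big|\mathbb E\Big[\sum_TY_T\kappa_T\ \Big|\ \mathcal B\Big]\Big|\le\alpha\sqrt{d/\delta}\,\max_T\|\kappa_T\|_{L^2}.$$

*Proof.* Let $(e^s)$ be an orthonormal basis of the subspace, and put $\Xi=\sum_s|\sum_Te^s_T\kappa_T|^2$. On $\mathcal B$ we have $|\sum_TY_T\kappa_T|\le\alpha\sqrt\Xi$. Orthogonality gives $\mathbb E\,\Xi\le d\max_T\|\kappa_T\|_{L^2}^2$. Finally, $\mathbb E[\sqrt\Xi\mid\mathcal B]\le(\mathbb E\,\Xi/\delta)^{1/2}$. ∎

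**Lemma 11.** *If a polynomial $G$ satisfies $|G|\le1$ on $[-1,1]$ and $|G|\le M$ on the closed unit disc, with $M>0$, then $|G'(0)|\le\frac4\pi(1+\operatorname{arsinh}M)$.*

*Proof.* Let $s=\frac4\pi\operatorname{arsinh}M$. Apply the residue theorem to
$$\frac{G(\tanh w)}{w^2\cos sw}$$
on the rectangle $|\operatorname{Im}w|\le\pi/4$, $|\operatorname{Re}w|\le\pi j/s$, where $|\tanh w|\le1$. The contributions of the vertical sides vanish as the integer $j\to\infty$.

The residue at $0$ is $G'(0)$. The moduli of the other residues sum to at most $s\pi^{-2}\sum_{l\in\mathbb Z}(l+\frac12)^{-2}=s$. On the horizontal sides, $|\cos sw|\ge\sinh(\pi s/4)=M$. These sides therefore contribute at most $\frac1\pi\int_{\mathbb R}(x^2+\pi^2/16)^{-1}dx=4/\pi$. ∎

For the next lemma, let $\mathcal M$ be a compact set of matrices. A family $F_A(x)$, with $A\in\mathcal M$ and $x\in\Omega$, has *cost at most $M$* if
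$$F_A(x)=\langle\mathbf u_A,\mathbf v_x\rangle,\qquad\sup_A\|\mathbf u_A\|\,\max_x\|\mathbf v_x\|\le M$$
in some complex Hilbert space. This is the usual $\gamma_2$ factorization bound. Direct sums show that cost is countably subadditive, and tensor products show that it is submultiplicative.

**Lemma 12.** *Suppose that $A\in\mathcal M$ w.h.p. and $d\ge64N$. For $A\in\mathcal M$, let $f_A$ be within $\epsilon$, on $\Omega$, of a real family $F_A$ of cost at most $M$. Then some prescribed multilinear map $\psi$ of dimension $d$ satisfies, w.h.p.,*
$$p_\psi\le\mathcal E(\phi_0+f_A)+2\epsilon+8M\sqrt{N/d}.$$

*Proof.* Taking the real part of the inner product and projecting onto the span of the $\mathbf v_x$, we may assume the space is real and finite-dimensional. Let $\Pi$ have $d$ rows and independent $\mathcal N(0,1/d)$ entries. For $\mathbf u,\mathbf v$ in the unit ball and $0<\tau\le1/2$, the Johnson–Lindenstrauss inequality [15] gives
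$$\mathbb P\big(|\langle\Pi\mathbf u,\Pi\mathbf v\rangle-\langle\mathbf u,\mathbf v\rangle|>\tau\big)\le4e^{-d\tau^2/8}.$$
Take $\tau=4\sqrt{N/d}$. For each $A\in\mathcal M$, with probability at least $1-4e^{-N}$,
$$|\langle\Pi\mathbf u_A,\Pi\mathbf v_x\rangle-F_A(x)|\le\tau M\qquad\text{for all }x\in\Omega.$$
Let $\psi$ be the multilinear extension of $x\mapsto\Pi\mathbf v_x$, and let $\theta=\Pi\mathbf u_A$. On this event, Proposition 4(i) gives the claimed bound. By Fubini's theorem, one fixed $\Pi$ gives that bound with probability at least $1-4e^{-N}-\mathbb P(A\notin\mathcal M)$ over $A$. ∎

## Appendix C. Complete Proofs for Section IV

### A. Proof of Theorem 5

Let $K>0$ and $\alpha=\rho/K$. Suppose that $\mathcal B=\{p_\psi\le2\alpha\}$ has probability at least $\delta$. Since $p_2=2\rho$, it suffices to prove
$$K\le2\Lambda/\pi\qquad\text{and}\qquad K^5\le CN\Lambda^2.\tag{7}$$

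Write $\mathbb E_{\mathcal B}$ for expectation conditional on $\mathcal B$. For each sign pattern in $\mathcal B$, take the residual $r$ of an optimal potential. Then $|r_i|\le\alpha$ on the cube, and $\sum_T\widehat r_i(T)^2\le\alpha^2$ by Parseval's identity. Quadratics contribute only affine terms to $r_i$. Therefore $(\widehat r_i(T))_{|T|\ge2}$ lies in a subspace of dimension at most $d$ that does not depend on the signs.

Choose a set attaining $\rho$, using only the magnitudes, and set all actions outside it to zero. This preserves (1) and the properties above, and can only decrease $N$. We may thus assume that $[N]$ attains $\rho$. After rescaling, the mean of $|A_{ij}|$ over $i\ne j$ is $1$, so $\rho=N-1$. By (6) at $a=0$ and Cauchy–Schwarz, $K\le\sqrt N$.

**Step 1: the logarithmic bound.** Define
$$G(z)=\frac1{\alpha N}\sum_i\mathbb E_{\mathcal B}\,r_i(z\sigma_{i1},\dots,z\sigma_{iN}).$$
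Then $|G|\le1$ on $[-1,1]$, and $G'(0)=K$ by (6). For each $i$, apply Lemma 10 with $\kappa_T=z^{|T|}\prod_{j\in T}\sigma_{ij}$. It shows that the part of $G$ of degree at least two is bounded by $D:=\sqrt{d/\delta}$ on the unit disc.

Comparing $G(1)$ and $G(-1)$ gives $K\le1+D$. Hence $|G|\le2+2D\le4D$ on the disc. Lemma 11 now yields
$$K\le\tfrac4\pi\big(1+\log(9D)\big)\le2\Lambda/\pi.$$

**Step 2: a test that removes low frequencies.** Fix a real even Schwartz function $\omega$ with $\int\omega(t)e^{\mathrm i\nu t}dt=1$ for $|\nu|\le1$. For $n>0$, consider the signed measure given by a unit mass at $0$ minus $n\omega(nt)\,dt$. Its total variation is $Z=1+\|\omega\|_{L^1}$.

Let $t$ be distributed according to its normalized absolute value, and let $\chi(t)\in\{\pm1\}$ be its sign. For an absolute constant $C_*\ge2$:

- **(a)** $\mathbb Et=0$ and $\mathbb Et^2\le C_*/n^2$.
- **(b)** $\mathbb E\chi(t)e^{\mathrm i\nu t}=0$ for $|\nu|\le n$.
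- **(c)** $|Z\,\mathbb E\chi(t)F'(t)-F'(0)|\le C_*n\sup|F|$ for every trigonometric polynomial $F$.

Properties (a) and (b) follow by scaling, and (c) by integration by parts.

Set $n=K/(8eC_*)$ and $m=\lfloor n^2/(2C_*)\rfloor$. If $m=0$, then $K$ is bounded by an absolute constant and (7) holds. Otherwise $n\ge1$ and $cK^2\le m\le n^2/4\le N/2$.

For $S\subseteq[N]$, take copies $(t_i)_{i\in S}$ of $t$, independent of each other and of the signs. For every $l\in[N]$, put
$$\vartheta_l=\sum_{i\in S}\sigma_{il}t_i,\qquad c_l=\cos\vartheta_l,\qquad x^S_l=\begin{cases}e^{-1}\sin\vartheta_l,&l\notin S,\\0,&l\in S.\end{cases}$$
For $|S|=m$, we will estimate in two ways the quantity
$$I_S=\mathbb E_{\mathcal B}\mathbb E_t\sum_{i\in S}\sum_{l\notin S}\chi(t_i)\,c_ic_l\,\sigma_{il}\,\partial_lr_i(x^S).$$

**Step 3: some $I_S$ is large.** The factor $c_i$ does not depend on $t_i$, and
$$\sum_{l\notin S}c_l\sigma_{il}\partial_lr_i(x^S)=e\,\frac{\partial}{\partial t_i}r_i(x^S).$$
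By (c), $Z$ times the $i$th summand of $I_S$ is within $eC_*n\alpha\le N/8$ of
$$\mathbb E_{\mathcal B}\mathbb E_t\Big[\sum_{l\notin S}c_ic_l\sigma_{il}\partial_lr_i(x^S)\Big]_{t_i=0}.\tag{8}$$
At $t_i=0$, the angles are those associated with $S'=S\setminus\{i\}$. The points $x^S$ and $x^{S'}$ then differ only in coordinate $i$, on which $r_i$ does not depend.

Fix $S'$ and sum (8) over $i\notin S'$. By (1), the result is
$$\sum_{i,l\notin S'}|A_{il}|\ \mathbb E_{\mathcal B}\mathbb E_t\,c_ic_l.$$
Since $\cos u\cos v\ge1-(u^2+v^2)/2$, property (a) gives $\mathbb E_tc_ic_l\ge1/2$. The average of $\sum_{i,l\notin S'}|A_{il}|$ over sets $S'$ of size $m-1$ is $(N-m+1)(N-m)$. Thus the average of (8) over all pairs $(S,i)$ with $i\in S$ is at least $(N-m)/2\ge N/4$. Consequently, some deterministic $S$ of size $m$ satisfies
$$I_S\ge\frac{mN}{8Z}.\tag{9}$$

**Step 4: every $I_S$ is small.** By (1), $\sigma_{il}\partial_lr_i=2|A_{il}|+\sigma_{il}\partial_ir_l$. The first term contributes zero to $I_S$ by (b), because $c_ic_l$ has only the frequencies $\pm1$ in $t_i$. Hence
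$$I_S=\sum_{l\notin S}P_l'(0),\qquad P_l(s):=\mathbb E_{\mathcal B}\mathbb E_t\,c_l\,r_l(x^S+sv),$$
where $v_i=\chi(t_i)c_i\sigma_{il}$ for $i\in S$ and $v_i=0$ otherwise. For $s\in[-1,1]$ the argument lies in the cube, so $|P_l(s)|\le\alpha$.

Fix $l$ and $j\ge2$. The coefficient of $s^j$ in $P_l$ is
$$b_j=\sum_{U\subseteq S,\ |U|=j}\ \mathbb E_{\mathcal B}\sum_{T\subseteq[N]\setminus(S\cup\{l\})}\widehat r_l(U\cup T)\,\kappa_{U,T},$$
where
$$\kappa_{U,T}=e^{-|T|}\,\mathbb E_t\Big[c_l\prod_{i\in U}\chi(t_i)c_i\sigma_{il}\prod_{h\in T}\sin\vartheta_h\Big].$$
For $h\notin S\cup\{l\}$, reversing all the signs $(\sigma_{ih})_{i\in S}$ negates $\kappa_{U,T}$ if $h\in T$ and preserves it otherwise. For fixed $U$, these variables are therefore pairwise orthogonal.

To bound their norms, expand the sines and cosines into exponentials. Then $e^{|T|}\kappa_{U,T}$ is an average, over $\eta\in\{\pm1\}^{U\cup T\cup\{l\}}$, of unimodular multiples of
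$$\mathbb E_t\Big[\prod_{i\in U}\chi(t_i)\prod_{i\in S}e^{\mathrm i\nu_it_i}\Big],\qquad\nu_i=\sum_{h\in U\cup T\cup\{l\}}\sigma_{ih}\eta_h.$$
Each term has modulus at most one. By (b), it vanishes unless $|\nu_i|>n$ for all $i\in U$. In that case $\sum_{i\in U}\epsilon_i\nu_i>nj$ for some $\epsilon\in\{\pm1\}^U$.

Put $\tau=|T|+2j$. For fixed $\epsilon$ and $\eta$, the last sum is a linear combination of independent signs. Its squared coefficients sum to at most $j(|T|+1)+4\binom j2\le j\tau$. By Hoeffding's inequality and a union bound over $\epsilon$, each term is nonzero with probability at most $2^je^{-n^2j/(2\tau)}$. Therefore
$$\|\kappa_{U,T}\|_{L^2}\le(\sqrt2e^2)^j\exp\Big(-\tau-\frac{n^2j}{4\tau}\Big)\le11^je^{-n\sqrt j}.$$

Using $\log u\le\sqrt u$ and $m\le n^2/4$, we also have $\binom mj\le(em/j)^j\le e^je^{n\sqrt j/2}$. Applying Lemma 10 for each $U$ gives
$$|b_j|\le\alpha\,30^je^{(\Lambda-n\sqrt j)/2}.$$
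Let $J=\lceil(\Lambda/n)^2\rceil$. Step 1 implies $n\le\Lambda$, so $J\le2(\Lambda/n)^2$. On $[-1/60,1/60]$, the terms of $P_l$ of degree above $J$ sum to at most $\alpha$ in modulus. The remaining polynomial is bounded there by $2\alpha$. Bernstein's inequality gives $|P_l'(0)|\le120J\alpha$.

Together with (9), this yields $m\le CJ\alpha$. Hence $K^2\le C(\Lambda/K)^2(N/K)$, which completes (7). ∎

### B. Proof of Lemma 6

Skew-symmetry gives $\partial_jf_g=-g(y_j)+\sum_iA_{ji}a_ig'(y_i)$, which is (3). Each coordinate of the right side of (3) has modulus at most $\lambda+b\|y\|_2^2\le\lambda+bN\|A\|^2$. Now apply (5). ∎

### C. Proof of Lemma 7

Write $H=H_J$. On the complex disc $|t|\le3J/4$, the derivative of $J\arcsin(t/J)$ has modulus at most $2$. Thus $|H(t)|\le e^{2|\operatorname{Im}t|}$ there. Cauchy's estimate with radius $m/4$ gives
$$|H^{(m)}(t)|\le7^m\qquad\text{for real }|t|\le J/2\tag{10}$$
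when $1\le m\le J$. The cases $m=0$ and $m>J$ are immediate. Since $H'(0)=1$ and $H''(0)=0$, it follows that $|1-H'(t)|\le C\min\{|t|,t^2\}$ on this interval.

We have $\|y\|_2\le C_0N$ and $1-\cos t\le\min\{|t|,t^2/2\}$. Hence
$$\frac{|z_j|}\lambda\le\frac1\lambda\sum_i\big(1-\cos(y_i/\lambda)\big)\le\frac J2,\qquad\|z\|_2\le\frac{CN^{3/2}}\lambda.\tag{11}$$
Put $v=a\circ(1-H'(z/\lambda))$. Then $\|v\|_1\le CN^3/\lambda^4$ and $\|v\|_2\le CN^{3/2}/\lambda^2$.

Using (3) with $g(t)=\lambda\sin(t/\lambda)$, we obtain
$$y_l-\partial_lf=\lambda\sin(y_l/\lambda)+\lambda H(z_l/\lambda)-\sum_jv_j\partial_lz_j,$$
where
$$\partial_lz_j=A_{jl}\big(1-\cos(y_l/\lambda)\big)+\frac1\lambda\sum_iA_{ji}a_i\sin(y_i/\lambda)A_{il}.$$
Therefore
$$\Big|\sum_jv_j\partial_lz_j\Big|\le2\|v\|_1+\frac{\|v\|_2\|A\|\|y\|_2}{\lambda^2}\le\frac{CN^3}{\lambda^4}\le C\lambda.$$
The claim follows from (5). ∎

### D. Proof of Theorem 8

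For the lower bounds, condition on the magnitudes, apply Theorem 5 with $\delta=1/N$, and use (2).

For the upper bounds, put $k=\log d$ and fix $\eta\in(0,1)$. Let $\mathcal M$ consist of the skew-symmetric matrices with entries in $[-1,1]$, spectral norm at most $C_0\sqrt N$, and Euclidean row norms at most $(1+\eta)\mu_2\sqrt N$. Then $A\in\mathcal M$ w.h.p. We take $N$ large throughout.

**Case 1: $k\le N^{1/3}$.** Set
$$L=(1+\eta)^2\mu_2N,\qquad s=\frac2\pi\log\frac d{N^{7/2}},\qquad g(t)=\frac Ls\sin\big(s\operatorname{artanh}(t/L)\big).$$
Since $d\ge N^4$, we have $s\asymp k$. For $|t|\le\|A\|_\infty\le L/(1+\eta)$, the formula
$$g'(t)=\frac{\cos(s\operatorname{artanh}(t/L))}{1-t^2/L^2}$$
gives $|1-g'(t)|\le C_\eta s^2t^2/L^2$. By Lemma 6, $\mathcal E(\phi_0+f_g)\le2L/s+C_\eta s^2$.

On the open unit disc, $|\operatorname{Im}\operatorname{artanh}w|<\pi/4$. All Taylor coefficients of $\sin(s\operatorname{artanh}w)$ therefore have modulus at most $e^{\pi s/4}$. The family $y_i/L$ has cost at most $1/(1+\eta)$. Summing the power series shows that $f_g$ has cost at most
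$$M=C_\eta N(L/s)e^{\pi s/4}.$$
Our choice of $s$ gives $M\sqrt{N/d}=C_\eta N^{-1/4}L/s$. Lemma 12 now yields, w.h.p.,
$$p_\psi\le(2+o(1))L/s+C_\eta s^2=O(N/k).$$
Under the assumptions of (ii), $s=(2/\pi-o(1))k$ and $s^2=o(N/k)$. Letting $\eta\to0$ sufficiently slowly proves the upper bound in (ii).

**Case 2: $N^{1/3}<k\le\sqrt N$.** Let $K=\beta(Nk^2)^{1/5}$, with a small constant $\beta\in(0,1)$ to be chosen, and let $\lambda=N/K\ge N^{3/5}$. Take $f$ and $J$ from Lemma 7. Then $J\le2+C_0^2K^3/N=O(N^{1/5})$. We approximate $f$ by a family of small cost.

Fix $j$ and write
$$z_j/\lambda=\sum_i\xi_i,\qquad\xi_i=A_{ji}a_i\big(1-\cos(y_i/\lambda)\big)/\lambda.$$
We have $|\xi_i|\le2/\lambda$, and $\sum_i|\xi_i|\le J/2$ by (11). Regard $P=H_J(\sum_i\xi_i)$ as a polynomial in $\xi$. Let $\mathsf R_i$ be the operator that keeps the monomials in which $\xi_i$ has exponent at least four, and put $\widetilde P=\prod_i(\mathrm{Id}-\mathsf R_i)P$.

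Taylor's integral remainder in each variable of a set $U$, together with (10), gives $|(\prod_{i\in U}\mathsf R_i)P|\le(14/\lambda)^{4|U|}$. Thus
$$|P-\widetilde P|\le\big(1+(14/\lambda)^4\big)^N-1=O(N^{-7/5}).$$
Making this replacement for every $j$ in (4) gives a real family $F_A$ within $o(\lambda)$ of $f$.

The polynomial $\widetilde P$ has at most $(N+1)^J$ monomials $\prod_i\xi_i^{m_i}$, all with $m_i\le3$ and $\sum_im_i\le J$. By (10), their coefficients have modulus at most $7^J$. Each monomial is the product of $\prod_i(A_{ji}a_i)^{m_i}$, which has cost at most one, and a linear combination of the functions
$$\exp\big(\mathrm i\langle w,y\rangle/\lambda\big),\qquad w\in\mathbb Z^N,\quad|w_i|\le m_i.$$
The absolute coefficients of this combination sum to at most $(2/\lambda)^{\sum_im_i}\le1$.

Since $\|w\|_2^2\le3J$, the family $\langle w,y\rangle/\lambda=\langle A^\top w,a\rangle/\lambda$ has cost at most $C_0K\sqrt{3J}$. The corresponding exponential has cost at most $e^{C_0K\sqrt{3J}}$. Likewise, $\sin(y_j/\lambda)$ and $z_j$ have costs at most $e^{C_0K}$ and $2Ne^{C_0K}$. Hence $F_A$ has cost at most $M$, where
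$$\log M\le C\big(J\log N+K\sqrt J\big)\le o(k)+C\big(K+K^{5/2}N^{-1/2}\big)\le o(k)+2C\beta k.$$
Here $C$ does not depend on $\beta$. Choose $\beta$ so that $M\le d^{1/3}$ for large $N$. Then $M\sqrt{N/d}\to0$, and Lemmas 7 and 12 give $p_\psi=O(\lambda)=O(N^{4/5}k^{-2/5})$ w.h.p. ∎

### E. Proof of Theorem 9

Multilinear interpolation on $\Omega$ does not increase degree. The residuals of an optimal degree-$q$ potential therefore have degree at most $q-1$ and are bounded by $p_q/2$.

Let $S$ attain $\rho$. Evaluate $r_i$ at the point with coordinates $t\sigma_{ij}$ for $j\in S$ and zero elsewhere, and average over $i\in S$. The odd part of the resulting polynomial in $t$ has degree at most $n$ and is bounded by $p_q/2$ on $[-1,1]$. By (6), its derivative at zero is $\rho$. Bernstein's inequality gives $p_q\ge2\rho/n=p_2/n$.

For the upper bound, let $R=\|A\|_\infty$ and $g(t)=(R/n)H_n(nt/R)$. Then $f_g$ has degree at most $n+1\le q$, and $|g|\le R/n$ on $[-R,R]$. With $t=R\sin\varphi$, we have $g'(t)=\cos(n\varphi)/\cos\varphi$. This gives $|1-g'(t)|\le Cn^2t^2/R^2$ for $|t|\le R/2$. The same bound holds on the rest of $[-R,R]$, because $|g'|\le n$ for odd $n$.

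In the random network model, Lemma 6 therefore gives $p_q\le2R/n+O(n^2)$ w.h.p. For $n=o(N^{1/3})$, the last term is $o(R/n)$. Combining this with the lower bound and (2) completes the proof. ∎
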